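# Least square regression for Bermudan derivatives: a higher order error estimate and a central limit theorem at the true price

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Bermudan price computed by least square value iteration on one set of $L$ paths, without truncation. We write its error as an average of independent centred variables, which do not depend on the system of functions, plus a remainder. If the one-step conditional variances are bounded and a margin condition holds, our bound on the remainder is superlinear in the regression errors, for every system. Hypercontractivity of the transition operators improves the bound, and the exponents are optimal in the worst case. Under these three conditions we obtain a central limit theorem at the true price, with rate $L^{-1/2}$, for sufficiently accurate systems of slowly growing dimension. For bounded pay-offs the limit variance is the information bound. We also prove the limit theorem for Black–Scholes basket puts with ordinary polynomials in the log-prices. For Hörmander type diffusions with bounded pay-offs and a margin condition, we prove it with piecewise polynomials of high enough degree.

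JEL classification: C63, G12

Mathematics Subject Classification: 65C05, 60G40, 62G20

## 1 Introduction

The standard regression methods for optimal stopping are those of Longstaff–Schwartz [10] and Tsitsiklis–Van Roy [15]. For a fixed finite system of functions, Clément–Lamberton–Protter [2] proved a central limit theorem, centred at the value which that system produces. To reach the true price, the system must in general grow with the number $L$ of paths. Egloff [4] and Zanger [18], [19] gave error bounds in terms of Vapnik–Chervonenkis dimensions, and Kusuoka–Morimoto [8] gave one in terms of fourth moments. These works control the price through the $L^2$ errors of the regressions. In dimension $d$ their bounds are therefore at best of order $(d/L)^{1/2}$ plus an approximation error. Belomestny [1] and [8, Section 5] obtained faster rates under a margin condition, but for the value of the estimated exercise rule, which requires a second simulation. We give conditions under which the price from the first simulation already has the rate $L^{-1/2}$.

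Let $M\ge2$, and let $X_0=x_0,X_1,\dots,X_M$ be a Markov chain on a measurable space. Let $\nu_m$ be the law of $X_m$ and $P_m$ the transition kernel from date $m$ to date $m+1$. Given pay-offs $f_m\in L^2(\nu_m)$, put
$$c_M=f_M,\qquad v_m=f_m\vee c_m,\qquad c_{m-1}=P_{m-1}v_m,\qquad m=M,\dots,1 .$$
The price is $c_0=c_0(x_0)$. The one-step conditional variances are $\sigma_m^2=P_m(v_{m+1}^2)-c_m^2$.

Let $X^{(1)},\dots,X^{(L)}$ be independent copies of the chain. Let $V_0$ be the space of constants, and let $V_1,\dots,V_{M-1}$ be vector spaces of measurable functions, with $1\le d_m=\dim V_m<\infty$. Put $g_M=f_M$. For $m=M-1,\dots,0$, let $g_m$ be any minimizer over $g\in V_m$ of
$$\sum_{\ell=1}^L\big(g(X_m^{(\ell)})-(f_{m+1}\vee g_{m+1})(X_{m+1}^{(\ell)})\big)^2 .$$
The computed price is $g_0$. This is the algorithm studied in [8].

For $V_m\subset L^4(\nu_m)$, let $\lambda_1(V_m)=\int(\sum_j\phi_j^2)^2d\nu_m$, where $\{\phi_j\}$ is an orthonormal basis of $V_m$ in $L^2(\nu_m)$. Let $\lambda_0(V_m)$ be the largest fourth moment of a unit vector of $V_m$. Theorem 1 of [8] assumes $f_m\in L^4(\nu_m)$ and $\lambda_1(V_m)/L\to0$. Outside an event of small probability, it bounds the error of $g_0$ by the approximation errors plus terms of order $L^{-1/2}\lambda_1(V_m)^{1/4}(1+\lambda_0(V_m))^{1/4}$.

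To describe the leading term of the error, let
$$\tau=\min\{m\ge1;\ f_m(X_m)\ge c_m(X_m)\},\qquad w_m(x)=\mathbb P(\tau>m\mid X_m=x)\in[0,1],$$
$$\psi(X)=\sum_{m=0}^{M-1}w_m(X_m)\big(v_{m+1}(X_{m+1})-c_m(X_m)\big).$$
As a sum of martingale differences, $\psi(X)$ has mean zero and variance
$$\Sigma^2=\sum_{m=0}^{M-1}\int w_m^2\sigma_m^2\,d\nu_m .$$
Define the remainder $R_L$ by
$$g_0-c_0=\frac1L\sum_{\ell=1}^L\psi(X^{(\ell)})+R_L .$$

Let $a_m$ and $b_m$ be the distances in $L^2(\nu_m)$ from $c_m$ and $w_m$ to $V_m$, and put $a=\sum_{m=1}^{M-1}a_m$ and $b=\sum_{m=1}^{M-1}b_m$. Let
$$s_m=L^{-1/2}\min\big\{\|\sigma_m\|_{L^\infty(\nu_m)}\,d_m^{1/2},\ \ 2\|\sigma_m\|_{L^4(\nu_m)}\,\lambda_1(V_m)^{1/4}\big\},$$
where the second entry is omitted unless $V_m\subset L^4(\nu_m)$. We assume that each $s_m$ is finite. The two regression errors are
$$\varepsilon=a+\sum_{m=0}^{M-1}s_m,\qquad \eta=2\wedge\Big(b+\sum_{m=1}^{M-1}(d_m/L)^{1/2}\Big).$$
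We also put
$$\bar\sigma=\sum_{m=1}^{M-1}\mathbb E\big[\max_{\ell\le L}\sigma_m(X_m^{(\ell)})^2\big]^{1/2}\le\sum_{m=1}^{M-1}\|\sigma_m\|_{L^\infty(\nu_m)},$$
$$\omega(t)=\max_{1\le m<M}\nu_m(|f_m-c_m|\le t),\qquad \kappa=\inf_{t>0}\{\omega(t)+\varepsilon^2t^{-2}\}\le1 .$$

For $p\in(1,2]$ and $\beta>0$ we consider two conditions.

**(H$_p$)** $\|P_mu\|_{L^2(\nu_m)}\le\|u\|_{L^p(\nu_{m+1})}$ for all $u$ and $m=1,\dots,M-2$.

**(M$_\beta$)** There is a $C_0$ such that $\omega(t)\le C_0t^\beta$ for all $t>0$.

Neither condition involves the spaces $V_m$. Every chain satisfies (H$_2$), and Brownian motion satisfies (H$_p$) for some $p<2$. Our main result is the following.

**Theorem 1** *(1) We have $\mathbb E[|g_0-c_0|^2]^{1/2}\le\varepsilon$.*

*(2) If (H$_p$) holds, then*
$$\mathbb E|R_L|\le\eta\,(a+\bar\sigma L^{-1/2})+(M-1)\,\varepsilon\,\big(\kappa^{1/2}+\eta\,\kappa^{1/p-1/2}\big).$$

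*(3) If (H$_p$) and (M$_\beta$) hold, then*
$$\mathbb E|R_L|\le\eta\,(a+\bar\sigma L^{-1/2})+(M-1)(1+C_0)^{1/2}\big(\varepsilon^{\gamma_1}+\eta\,\varepsilon^{\gamma_p}\big),\qquad \gamma_q=\frac{2(q+\beta)}{q(2+\beta)} .$$

Assertion (1) removes the exceptional event and the factor involving $\lambda_0$ from [8, Theorem 1]. It refines the argument of [8] and is only a first step. The substance lies in (2) and (3). They bound $\mathbb E|g_0-c_0|$ by the dimension-free term $\Sigma L^{-1/2}$ plus $\mathbb E|R_L|$, and $\gamma_q>1$ whenever $q<2$.

**Theorem 2** *Fix the chain and the pay-offs, and let the spaces $V_m$ depend on $L$. Assume that the $\sigma_m$ are bounded, and that (H$_p$) and (M$_\beta$) hold with $p<2$ and $\beta>0$. If*
$$a=O(L^{-1/2}),\qquad b\to0,\qquad \max_m d_m=o(L^{1-1/\gamma_p}),$$
*then $L^{1/2}\mathbb E|R_L|\to0$, and $L^{1/2}(g_0-c_0)$ converges in law to $\mathcal N(0,\Sigma^2)$.*

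The condition $b\to0$ is automatic for increasing spaces with dense union, as in [8].

In Section 5 we show that $\Sigma^2\le\operatorname{Var}f_\tau(X_\tau)$, and that $\Sigma^2$ is the information bound when the pay-offs are bounded and $\omega(0)=0$. Section 6 shows that $\gamma_1$ and $\gamma_p$ are optimal in the worst case. Sections 7 and 8 prove limit theorems for the two kinds of systems considered in [8], under assumptions stated there. The estimates in [8] suggested that ordinary polynomials are a poor choice. We find that for Black–Scholes basket puts they attain the rate $L^{-1/2}$ and the variance $\Sigma^2$. All our results concern the price; we claim nothing about $g_m$ away from the sample points.

The closest earlier arguments concern the linear problem of evaluating a fixed policy. Duan–Wang [3] and Wang–Qi–Wong [16] represent the regression estimate by weights, as we do in Section 3. The paper [16] obtains the rate $L^{-1/2}$ and a product of two approximation errors. It assumes a compact state space, densities bounded above and below, and a regular basis. The function $\psi$ has the form of the efficient influence function of Kallus–Uehara [7]. Estimators of optimal values designed for statistical inference are studied in [11] and [14]. The exponent $\gamma_1$ occurs for re-simulation in [8, Proposition 10], and diagonal entries of the regression projection are used in [17] to study look-ahead bias.

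To our knowledge, two things are new here. One is a higher order estimate for the nonlinear algorithm above with arbitrary systems. The other is its limit theorem at the true price with growing systems. The main idea is that the weights depend only on the past of the sample, while the nonlinear errors depend only on its future. Hypercontractivity separates the two with no loss in $L$.

## 2 Preliminary results

Let $\mathbf X_m=(X_m^{(\ell)})_{\ell\le L}$ and $\mathcal F_m=\sigma(\mathbf X_0,\dots,\mathbf X_m)$. Bold letters denote values on the sample, for instance $\mathbf c_m=(c_m(X_m^{(\ell)}))_{\ell\le L}$. Products and maxima of vectors are taken coordinatewise. For random vectors in $\mathbb R^L$ put
$$\langle x,y\rangle=\frac1L\sum_{\ell}x^{(\ell)}y^{(\ell)},\qquad |x|_L=\langle x,x\rangle^{1/2},\qquad \|x\|=\mathbb E[|x|_L^2]^{1/2}.$$
We write $\|\cdot\|_q$ for $L^q$ norms of scalar functions and random variables. A permutation of the paths permutes the coordinates of every vector used below. Hence these coordinates are identically distributed, and $\|x\|=\|x^{(1)}\|_2$.

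Let $H_m$ be the orthogonal projection of $\mathbb R^L$ onto $\{(g(X_m^{(\ell)}))_\ell;\ g\in V_m\}$. It is a measurable function of $\mathbf X_m$. Whatever minimizers are chosen,
$$\mathbf g_m=H_m(\mathbf f_{m+1}\vee\mathbf g_{m+1}).\tag{1}$$
In particular $\mathbf g_m$ is a function of $\mathbf X_m,\dots,\mathbf X_M$.

**Proposition 3** *Let $0\le m<M$.*

*(1) If $u\in L^2(\nu_m)$ and $\mathbf u=(u(X_m^{(\ell)}))_\ell$, then $\|(I-H_m)\mathbf u\|$ is at most the distance from $u$ to $V_m$ in $L^2(\nu_m)$.*

*(2) Let the pairs $(X_m^{(\ell)},Y^{(\ell)})$ be i.i.d. Suppose that, given $X_m^{(1)}=x$, the variable $Y^{(1)}$ has mean zero and variance $\sigma(x)^2$. Then*
$$\|H_mY\|\le L^{-1/2}\min\{\|\sigma\|_\infty d_m^{1/2},\ 2\|\sigma\|_4\lambda_1(V_m)^{1/4}\},$$
*with the same convention as for $s_m$.*

*Proof.* (1) For each $g\in V_m$ we have $|(I-H_m)\mathbf u|_L\le|\mathbf u-\mathbf g|_L$. Square and take expectations.

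(2) Write $H=H_m$. Conditioning on $\mathbf X_m$ gives
$$\|HY\|^2=\mathbb E\langle Y,HY\rangle=\mathbb E[H_{11}\,\sigma(X_m^{(1)})^2].$$
The first bound follows from $\mathbb EH_{11}=L^{-1}\mathbb E\operatorname{tr}H\le d_m/L$. For the second, by the Cauchy–Schwarz inequality it suffices to prove $\|H_{11}\|_2\le4\lambda_1^{1/2}/L$, where $\lambda_1=\lambda_1(V_m)$.

Let $\phi$ be the column of an orthonormal basis, and let $G=L^{-1}\sum_\ell\phi(X_m^{(\ell)})\phi(X_m^{(\ell)})^{\top}$. Adding the variances of the entries gives $\mathbb E\|G-I\|_{HS}^2\le\lambda_1/L$. If $\mu_j$ and $y_j$ are the eigenvalues and orthonormal eigenvectors of $G$, then
$$H_{\ell\ell}=\sum_{\mu_j>0}\frac{(y_j\cdot\phi(X_m^{(\ell)}))^2}{L\mu_j}.$$
The terms with $\mu_j\ge1/2$ add up to at most $2|\phi(X_m^{(\ell)})|^2/L$, whose $L^2$ norm is $2\lambda_1^{1/2}/L$. Let $h_\ell$ be the sum of the other terms. Then $0\le h_\ell\le H_{\ell\ell}\le1$, and
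$$\sum_\ell h_\ell=\#\{j;\ 0<\mu_j<1/2\}\le4\|G-I\|_{HS}^2 .$$
By symmetry $\mathbb Eh_1^2\le\mathbb Eh_1\le4\lambda_1/L^2$. The triangle inequality completes the proof. ∎

The next statement rests on the classical fact that hypercontractivity passes to tensor products.

**Proposition 4** *Assume (H$_p$), and let $1\le m\le M-2$. Let $F\ge0$ be $\mathcal F_m$-measurable, and let $G\ge0$ be a function of $\mathbf X_{m+1},\dots,\mathbf X_M$. Then $\mathbb E[FG]\le\|F\|_2\|G\|_p$.*

*Proof.* Suppose that two kernels $P$ and $Q$ are contractions from $L^p$ to $L^2$. For $u\ge0$ put $U(y,x')=\int u(y,y')Q(x',dy')$. Then
$$\|(P\otimes Q)u\|_2\le\big\|\,\|U\|_{L^p(y)}\big\|_{L^2(x')}\le\big\|\,\|U\|_{L^2(x')}\big\|_{L^p(y)}\le\|u\|_p .$$
The middle step is Minkowski's integral inequality, which applies since $p\le2$. By induction, $P_m^{\otimes L}$ is a contraction from $L^p(\nu_{m+1}^{\otimes L})$ to $L^2(\nu_m^{\otimes L})$.

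Now let $u(\mathbf X_{m+1})=\mathbb E[G\mid\mathbf X_{m+1}]$. The Markov property gives $\mathbb E[G\mid\mathcal F_m]=(P_m^{\otimes L}u)(\mathbf X_m)$. Hence $\mathbb E[FG]\le\|F\|_2\|u\|_p\le\|F\|_2\|G\|_p$. ∎

We shall use the following case of Ricard–Xu [13, Theorem 1]. On any probability space,
$$(\mathbb Eu)^2+(p-1)\|u-\mathbb Eu\|_p^2\le\|u\|_p^2,\qquad1<p\le2 .\tag{2}$$
An argument like that of [13, Section 3] turns it into a criterion for (H$_p$).

**Proposition 5** *Suppose that each $P_m$ is bounded from $L^q(\nu_{m+1})$ to $L^2(\nu_m)$ for some $q\in(1,2)$. Suppose also that its $L^2$ norm on functions of mean zero is less than one. Then (H$_p$) holds for some $p<2$.*

*Proof.* Let $\bar u=\int u\,d\nu_{m+1}$ and $Tu=P_mu-\bar u$. Then $\|T\|_{2\to2}<1$ and $\|T\|_{q\to2}<\infty$. By the Riesz–Thorin theorem, $\|T\|_{p\to2}^2\le p-1$ for all $p<2$ close enough to $2$. For such $p$, (2) gives $\|P_mu\|_2^2=\bar u^2+\|T(u-\bar u)\|_2^2\le\|u\|_p^2$. ∎

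## 3 Random weights

Let $\chi_m=1_{\{c_m>f_m\}}$. We use the same symbol for its vector of sample values. For real numbers $f,c,e$,
$$f\vee(c+e)-f\vee c=1_{\{c>f\}}\,e+r,\qquad0\le r\le|e|\,1_{\{|f-c|\le|e|\}} .\tag{3}$$
Indeed, $r=(-e-|f-c|)^+$ if $c>f$, and $r=(e-|f-c|)^+$ otherwise.

Put
$$e_m=\mathbf g_m-\mathbf c_m,\qquad \xi_{m+1}=\mathbf v_{m+1}-\mathbf c_m,\qquad z_m=(I-H_m)\mathbf c_m,$$
and define $\delta_m$ and $r_m$ by
$$\delta_m=\mathbf f_m\vee\mathbf g_m-\mathbf v_m=\chi_me_m+r_m .$$
Then $e_M=r_M=0$, $z_0=0$ and $|\delta_m|_L\le|e_m|_L$. Equation (1) becomes
$$e_m=H_m(\xi_{m+1}+\delta_{m+1})-z_m .\tag{4}$$

We define weights by a regression that runs forward in time:
$$W_0=(1,\dots,1),\qquad W_m=H_m(\chi_mW_{m-1}),\quad m=1,\dots,M-1 .$$
The vector $W_m$ is $\mathcal F_m$-measurable and satisfies $|W_m|_L\le1$. Its individual coordinates may be large or negative. Let $D_m=W_m-\mathbf w_m$, so that $D_0=0$.

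**Proposition 6** *We have $R_L=A_1-A_2+A_3$, where*
$$A_1=\sum_{m=1}^{M-1}\langle D_m,\xi_{m+1}\rangle,\qquad A_2=\sum_{m=1}^{M-1}\langle\chi_mW_{m-1},z_m\rangle,\qquad A_3=\sum_{m=1}^{M-1}\langle W_{m-1},r_m\rangle .$$

*Proof.* Let $U_0=W_0$, and $U_m=\chi_mW_{m-1}$ for $m\ge1$. The projection $H_m$ is symmetric and $H_mU_m=W_m$. So (4) gives
$$\langle U_m,e_m\rangle-\langle U_{m+1},e_{m+1}\rangle=\langle W_m,\xi_{m+1}\rangle+\langle W_m,r_{m+1}\rangle-\langle U_m,z_m\rangle .$$
Sum over $m=0,\dots,M-1$. The left side adds up to $g_0-c_0$, and $\sum_m\langle\mathbf w_m,\xi_{m+1}\rangle=L^{-1}\sum_\ell\psi(X^{(\ell)})$. ∎

**Proposition 7** *For $1\le m<M$ we have $\|D_m\|\le\eta$ and $\mathbb E|\langle\chi_mW_{m-1},z_m\rangle|\le\eta\,a_m$.*

*Proof.* We have $1_{\{\tau>m\}}=1_{\{\tau>m-1\}}\chi_m(X_m)$. By the Markov property, the conditional probability of $\{\tau>m-1\}$ given $(X_{m-1},X_m)$ is $w_{m-1}(X_{m-1})$. Hence
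$$w_m(X_m)=\mathbb E[\chi_m(X_m)\,w_{m-1}(X_{m-1})\mid X_m].\tag{5}$$
Put $\zeta_m=\chi_m\mathbf w_{m-1}-\mathbf w_m$. Given $\mathbf X_m$, its coordinates are independent, centred and bounded by one. Moreover
$$D_m=H_m(\chi_mD_{m-1})+H_m\zeta_m-(I-H_m)\mathbf w_m .$$
By Proposition 3 and induction, $\|D_m\|\le\eta_m$, where $\eta_m=\sum_{k=1}^m(b_k+(d_k/L)^{1/2})$. Also $|D_m|_L\le2$. This proves the first claim.

Since $H_mz_m=0$,
$$\langle\chi_mW_{m-1},z_m\rangle=\langle\chi_mD_{m-1},z_m\rangle+\langle\zeta_m,z_m\rangle+\langle(I-H_m)\mathbf w_m,z_m\rangle .$$
The vector $z_m$ is a function of $\mathbf X_m$, and $\|z_m\|\le a_m$. So the middle term has second moment at most $a_m^2/L$. The mean absolute value of the sum is thus at most $a_m(\eta_{m-1}+L^{-1/2}+b_m)\le a_m\eta_m$. It is also at most $a_m$, because $|W_{m-1}|_L\le1$. ∎

## 4 Proof of Theorems 1 and 2

**Proposition 8** *We have $\|e_m\|\le\varepsilon$ for $0\le m<M$. For $1\le m<M$ and $1\le q\le2$,*
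$$\|r_m^{(1)}\|_q\le\varepsilon\,\kappa^{1/q-1/2}.$$
*Under (M$_\beta$), the right side is at most $(1+C_0)^{1/2}\varepsilon^{\gamma_q}$.*

*Proof.* By (4) and Proposition 3, $\|e_m\|\le s_m+\|e_{m+1}\|+a_m$, where $a_0=0$. This gives the first claim.

Let $B$ be the event $|f_m-c_m|(X_m^{(1)})\le|e_m^{(1)}|$. For every $t>0$,
$$\mathbb P(B)\le\omega(t)+\mathbb P(|e_m^{(1)}|>t)\le\omega(t)+\varepsilon^2t^{-2}.$$
So $\mathbb P(B)\le\kappa$. By (3), $0\le r_m^{(1)}\le|e_m^{(1)}|1_B$, and Hölder's inequality gives the second claim.

For the last claim we may assume $\varepsilon>0$. The choice $t=\varepsilon^{2/(2+\beta)}$ gives $\kappa\le(1+C_0)\varepsilon^{2\beta/(2+\beta)}$. It remains to note that $1+\frac{2\beta}{2+\beta}(\frac1q-\frac12)=\gamma_q$. ∎

**Proposition 9** *(1) We have $\mathbb EA_1=0$ and $\mathbb E|A_1|+\mathbb E|A_2|\le\eta(a+\bar\sigma L^{-1/2})$.*

*(2) Under (H$_p$), $\mathbb E|A_3|\le(M-1)\varepsilon(\kappa^{1/2}+\eta\kappa^{1/p-1/2})$.*

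*Proof.* (1) Given $\mathcal F_m$, the vector $D_m$ is fixed. The coordinates of $\xi_{m+1}$ are then independent and centred, with variances $\sigma_m(X_m^{(\ell)})^2$. Hence $\mathbb EA_1=0$, and
$$\mathbb E\big[\,|\langle D_m,\xi_{m+1}\rangle|\ \big|\ \mathcal F_m\big]\le L^{-1/2}\,|D_m|_L\,\max_\ell\sigma_m(X_m^{(\ell)}).$$
The Cauchy–Schwarz inequality and Proposition 7 give $\mathbb E|A_1|\le\eta\bar\sigma L^{-1/2}$. Proposition 7 also gives $\mathbb E|A_2|\le\eta a$.

(2) Since $0\le w_{m-1}\le1$ and $r_m\ge0$, symmetry yields
$$\mathbb E|\langle W_{m-1},r_m\rangle|\le\mathbb E\,r_m^{(1)}+\mathbb E\big[|D_{m-1}^{(1)}|\,r_m^{(1)}\big].$$
The last term vanishes for $m=1$. For $m\ge2$, the variable $D_{m-1}^{(1)}$ is $\mathcal F_{m-1}$-measurable, and $r_m^{(1)}$ is a function of $\mathbf X_m,\dots,\mathbf X_M$. By Propositions 4 and 7 the last term is at most $\eta\|r_m^{(1)}\|_p$. Now apply Proposition 8 with $q=1$ and $q=p$. ∎

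Since $|e_0|_L=|g_0-c_0|$, Propositions 6, 8 and 9 prove Theorem 1.

Under the assumptions of Theorem 2, $\bar\sigma$ is bounded, $\eta\to0$, and
$$\varepsilon=O\big((\max_md_m/L)^{1/2}\big)=o(L^{-1/(2\gamma_p)}).$$
As $\gamma_1\ge\gamma_p$, Theorem 1(3) gives $\mathbb E|R_L|=o(L^{-1/2})$. The classical central limit theorem for the variables $\psi(X^{(\ell)})$ then proves Theorem 2.

## 5 Re-simulation and efficiency

Re-simulation averages the pay-off of an estimated exercise rule over new paths. In its ideal form the rule is $\tau$ itself, and $L$ paths give the variance $L^{-1}\operatorname{Var}f_\tau(X_\tau)$. The limit variance of $g_0$ is never larger.

**Proposition 10** *We have*
$$\operatorname{Var}f_\tau(X_\tau)-\Sigma^2=\sum_{m=0}^{M-1}\int w_m(1-w_m)\sigma_m^2\,d\nu_m\ge0 .$$

*Proof.* For $1\le m<\tau$ we have $v_m(X_m)=c_m(X_m)$, and $v_\tau(X_\tau)=f_\tau(X_\tau)$. So
$$f_\tau(X_\tau)-c_0=\sum_{m=0}^{M-1}1_{\{\tau>m\}}\big(v_{m+1}(X_{m+1})-c_m(X_m)\big).$$
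The terms are martingale differences with variances $\int w_m\sigma_m^2\,d\nu_m$. ∎

The next bound applies to all estimators which see the kernels only through the $L$ paths. The proof is the van Trees argument; see [5].

**Proposition 11** *Assume that the pay-offs are bounded and $\omega(0)=0$. There are kernels $P_m^\theta$, defined for small $|\theta|$ and with $P_m^0=P_m$, whose prices $c_0^\theta$ have the following property. For any measurable functions $T_L$ of $L$ paths,*
$$\lim_{K\to\infty}\ \liminf_{L\to\infty}\ \sup_{|\theta|\le KL^{-1/2}}L\,\mathbb E_\theta[(T_L-c_0^\theta)^2]\ge\Sigma^2 .$$

*Proof.* We may assume $\Sigma>0$. The function $k_m(x,y)=w_m(x)(v_{m+1}(y)-c_m(x))$ is bounded and has mean zero under $P_m(x,\cdot)$. Put
$$P_m^\theta(x,dy)=(1+\theta k_m(x,y))P_m(x,dy),\qquad u_m=c_m^\theta-c_m .$$
Backward induction gives $\sup|u_m|=O(\theta)$, and then, uniformly in $x$,
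$$u_m=P_m(v_{m+1}^\theta-v_{m+1})+\theta w_m\sigma_m^2+O(\theta^2).$$
By (3) and $\omega(0)=0$, the function $v_{m+1}^\theta-v_{m+1}-\chi_{m+1}u_{m+1}$ is $o(\theta)$ in $L^1(\nu_{m+1})$. It vanishes for $m+1=M$. Multiply the last display by $w_m$, integrate, and use (5):
$$\int w_mu_m\,d\nu_m=\int w_{m+1}u_{m+1}\,d\nu_{m+1}+\theta\int w_m^2\sigma_m^2\,d\nu_m+o(\theta).$$
Hence $c_0^\theta=c_0+\theta\Sigma^2+o(\theta)$. The score of one path is $\sum_mk_m/(1+\theta k_m)$, so its Fisher information $I(\theta)$ tends to $\Sigma^2$ as $\theta\to0$.

Let $\delta=KL^{-1/2}$, and let $q(\theta)=\delta^{-1}\cos^2(\pi\theta/(2\delta))$ on $[-\delta,\delta]$. Let $\Lambda_\theta$ be the likelihood ratio of the $L$ paths with respect to $\theta=0$. We may assume that $T_L$ is square integrable. Since $q(\pm\delta)=0$ and $\mathbb E\Lambda_\theta=1$,
$$\int\mathbb E\big[(T_L-c_0^\theta)\,\partial_\theta(q\Lambda_\theta)\big]d\theta=-\int c_0^\theta\,q'(\theta)\,d\theta=\Sigma^2+o(1).$$
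By the Cauchy–Schwarz inequality, the square of the left side is at most
$$\sup_{|\theta|\le\delta}\mathbb E_\theta[(T_L-c_0^\theta)^2]\,\Big(L\int Iq\,d\theta+\pi^2\delta^{-2}\Big).$$
So the lower limit in the statement is at least $\Sigma^4/(\Sigma^2+\pi^2K^{-2})$. Let $K\to\infty$. ∎

## 6 A remark on the exponents

**Theorem 12** *Let $p\in(1,2]$, $\beta>0$ and $\theta\in[0,1]$, and let $1\le d\le L$ be integers. There is a model with $M=3$ and $|f_m|\le1$ which satisfies (H$_p$), and (M$_\beta$) with $C_0=20^\beta$. For this model there are spaces with $d_1=1$, $d_2=d+1$, $a=0$ and $b\le\theta$ such that*
$$\mathbb Eg_0-c_0=\mathbb ER_L\ge\frac{\sqrt{p-1}}{5120}\Big((d/L)^{\gamma_1/2}+\theta\,(d/L)^{\gamma_p/2}\Big).$$

*Proof.* Put
$$u=(d/L)^{1/(2+\beta)},\qquad\mu=u^\beta/2,\qquad\alpha=1\wedge\frac{4\mu^{2-2/p}}{p-1},\qquad B=\{1,\dots,d\}.$$
Then $\mu\le\alpha$ and $L\mu/d=u^{-2}/2$.

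Let $X_1=1$ with probability $\alpha$, and $X_1=0$ otherwise. From $X_1=1$ the chain moves to each point of $B$ with probability $\mu/(\alpha d)$. In all other cases $X_2=0$. Thus $\nu_2(B)=\mu$. Let $X_3$ be an independent fair sign.

Take $f_1=-1$ and $f_3(X_3)=X_3$. Take $f_2=-u/20$ on $B$ and $f_2(0)=-1$. Then $c_0=c_1=c_2=0$, $\tau=3$ and $w_1=w_2=1$. We have $\omega(t)=0$ for $t<u/20$, and $\omega(t)=\mu$ for $u/20\le t<1$. So $\omega(t)\le(20t)^\beta$.

Let $V_1$ be spanned by $\phi=1+\theta\alpha^{-1/2}1_{\{1\}}$, and let $V_2$ be spanned by the indicators of $0,\dots,d$. Then $a=0$, $b_2=0$ and $b_1\le\|\phi-1\|_2=\theta$.

We check (H$_p$). Replacing a function on $B$ by its average over $B$ does not change its image under $P_1$, and does not increase its $L^p$ norm. So it suffices to consider $F=y_0+y_1(1_B-\mu)$. Since $\|1_B-\mu\|_p\ge\mu^{1/p}/2$, inequality (2) gives
$$\|P_1F\|_2^2=y_0^2+y_1^2\mu^2\frac{1-\alpha}{\alpha}\le y_0^2+\frac{p-1}{4}\,y_1^2\mu^{2/p}\le\|F\|_p^2 .$$

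In Proposition 6 we have $\mathbb EA_1=0$, $A_2=0$ and $\langle W_0,r_1\rangle\ge0$. Also, because $\phi\ge1$,
$$W_1=\boldsymbol\phi\,\langle\boldsymbol\phi,W_0\rangle/|\boldsymbol\phi|_L^2\ge\boldsymbol\phi/|\boldsymbol\phi|_L^2 .$$
Therefore $\mathbb ER_L\ge\mathbb E[\phi(X_1^{(1)})\,r_2^{(1)}/|\boldsymbol\phi|_L^2]$.

Condition on $X_2^{(1)}\in B$. This event has probability $\mu$ and forces $X_1^{(1)}=1$. Let $n$ be the number of paths with $X_2^{(\ell)}=X_2^{(1)}$. The conditional mean of $n$ is at most $1+L\mu/d\le\frac32u^{-2}$. That of $|\boldsymbol\phi|_L^2$ is at most $2+2(1+(\alpha L)^{-1})\le8$, since $\alpha L\ge\mu L\ge1/2$. By Markov's inequality, with conditional probability at least $1/2$ we have both $n\le6u^{-2}$ and $|\boldsymbol\phi|_L^2\le32$.

Given $\mathcal F_2$, the value $Y=g_2(X_2^{(1)})$ is the mean of $n$ fair signs, and $r_2^{(1)}=(-Y-u/20)^+$. The second moment of $Y$ is $1/n$ and its fourth moment is at most $3/n^2$. So Hölder's inequality gives $\mathbb E[|Y|\mid\mathcal F_2]\ge(3n)^{-1/2}$. When $n\le6u^{-2}$, it follows that
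$$\mathbb E[r_2^{(1)}\mid\mathcal F_2]\ge\frac{u}{2\sqrt{18}}-\frac u{20}\ge\frac u{20}.$$
Thus $\mathbb ER_L\ge u\mu(1+\theta\alpha^{-1/2})/1280$. Finally, $\mu\alpha^{-1/2}\ge\frac14\sqrt{p-1}\,u^{\beta/p}$, and $u^{1+\beta/q}=(d/L)^{\gamma_q/2}$ for $q=1,p$. ∎

In this model $\varepsilon=((d+1)/L)^{1/2}$. The choices $\theta=0$ and $\theta=1$ show that neither exponent in Theorem 1(3) can be raised. If $d/L^{1-1/\gamma_p}\to\infty$ and $\theta\to0$ slowly, then $a=0$ and $b\to0$, but $L^{1/2}(\mathbb Eg_0-c_0)\to\infty$. These are worst case statements, since the model varies with $L$.

## 7 Brownian motion case

Let $B$ be an $N$-dimensional Brownian motion, let $0=t_0<t_1<\dots<t_M$, and let $X_m=B(t_m)$. Put $\vartheta=\max_{1\le m<M}t_m/t_{m+1}<1$. We assume the following, for some constant $K$.

**(B1)** $|f_m(x)-f_m(y)|\le K(1+|x-y|)$ for all $m,x,y$.

**(B2)** There are entire functions $F_1,\dots,F_J$ on $\mathbb C^N$, with $|F_j(z)|\le Ke^{K|z|^2}$, such that $f_m(x)\in\{F_1(x),\dots,F_J(x)\}$ for all $x\in\mathbb R^N$ and $1\le m<M$.

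**(B3)** $\omega(0)=0$.

Both bounded and Lipschitz pay-offs satisfy (B1). No margin exponent is assumed.

**Theorem 13** *Assume (B1)–(B3). Let $V_1,\dots,V_{M-1}$ be the space of polynomials of degree at most $n_L$, where*
$$n_L\ge\frac{\log L}{\log(1/\vartheta)}\ \text{ for large }L,\qquad\log n_L=o\big(\sqrt{\log L}\big).$$
*Then $L^{1/2}\mathbb E|R_L|\to0$, and $L^{1/2}(g_0-c_0)$ converges in law to $\mathcal N(0,\Sigma^2)$.*

For example, $n_L=\lceil(\log L)^2\rceil$ is admissible for every fixed set of dates. From now on $C$ denotes positive constants independent of $L$.

We need Cartan's estimate [9, Chapter I, Theorem 11]. Let $\varphi$ be holomorphic on $|z|\le2eR$ with $\varphi(0)=1$, and let $0<\delta\le1$. Then
$$\log|\varphi(z)|\ge-\Big(2+\log\frac{3e}{2\delta}\Big)\log\max_{|y|=2eR}|\varphi(y)|$$
for $|z|\le R$, outside discs whose radii add up to at most $4\delta R$.

**Proposition 14** *Let $G$ be entire on $\mathbb C^N$, not identically zero on $\mathbb R^N$, with $|G(z)|\le Ce^{C|z|^2}$. Let $\nu$ be a nondegenerate Gaussian measure. Then there is a $C'>0$ such that*
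$$\nu(|G|\le t)\le C'\exp\big(-\sqrt{\log(1/t)}/C'\big),\qquad0<t<1 .$$

*Proof.* It suffices to treat small $t$. After scaling $G$, we may assume $G(x_*)=1$ at some real point $x_*$. For a real unit vector $y$ put $\varphi(z)=G(x_*+zy)$. There is a $C_1>0$, independent of $y$, with $\log\max_{|z|=2eR}|\varphi|\le C_1R^2$ for $R\ge1$.

Take $R^4=\log(1/t)/(5C_1)$ and $\delta=e^{-R^2}$. Since $2+\log(3e/2)+R^2<5R^2$, Cartan's estimate gives $|\varphi|>t$ on $[0,R]$ outside a set of length at most $8Re^{-R^2}$. By polar coordinates, the set $\{|G|\le t,\ |x-x_*|\le R\}$ has volume at most $CR^Ne^{-R^2}$. The density of $\nu$ is bounded, and $\nu(|x-x_*|>R)\le Ce^{-R^2/C}$. Adding the two bounds proves the claim. ∎

*Proof of Theorem 13.* Convolution with a probability measure and the maximum of two functions both preserve (B1). So all $c_m$ and $v_m$ satisfy (B1), and
$$\sigma_m^2\le K^2\,\mathbb E[(1+|B(t_{m+1}-t_m)|)^2].$$

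After $X_m$ and $X_{m+1}$ are scaled to standard Gaussians, $P_m$ is the Mehler operator with correlation $\rho=(t_m/t_{m+1})^{1/2}$. By Nelson's theorem [12], it is a contraction from $L^{1+\rho^2}$ to $L^2$. So (H$_p$) holds with $p=1+\vartheta<2$.

The Mehler operator multiplies Hermite polynomials of degree $k$ by $\rho^k$. Hence $a_m\le\vartheta^{n_L/2}\|v_{m+1}\|_2=O(L^{-1/2})$. Polynomials are dense in $L^2(\nu_m)$, so $b\to0$. Since $d_m\le(n_L+1)^N$, we obtain
$$\eta\to0,\qquad L^{1/2}\varepsilon\le\exp\big(o(\sqrt{\log L})\big).$$

Let $1\le m<M$ and $s=t_{m+1}-t_m$. The Gaussian integral defining $c_m$ extends it to an entire function with
$$|c_m(x+iy)|\le e^{|y|^2/(2s)}(P_m|v_{m+1}|)(x)\le C(1+|x|)\,e^{|y|^2/(2s)}.$$
If $c_m\equiv F_j$, then $\{f_m=F_j\}$ is a null set by (B3). So, up to a null set, $\{|f_m-c_m|\le t\}$ is covered by the sets $\{|F_j-c_m|\le t\}$ with $F_j\not\equiv c_m$. Proposition 14 applies to each of them, and therefore
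$$\kappa\le\omega(L^{-1/4})+L^{1/2}\varepsilon^2\le C\exp\big(-\sqrt{\log L}/C\big).$$
As $p<2$, every term in Theorem 1(2) is $o(L^{-1/2})$. ∎

**Example.** Consider a Black–Scholes model with $N$ assets and an invertible volatility matrix. Let $f_m$ be a discounted put, with positive strike, on a positive linear combination of the assets, on their minimum, or on their maximum. Then (B1) and (B2) hold, and each $F_j$ is either zero or unbounded on $\mathbb R^N$. For $1\le m<M$ the function $c_m$ is bounded and strictly positive. So $c_m-F_j$ is a nonzero analytic function, and (B3) follows. Theorem 13 thus applies to polynomials in the log-prices with no further hypothesis.

For a comparison with [8], take $N=1$, $M=2$, $t_2=2t_1$, $f_2(x)=x\vee0$ and $f_1=2f_2$. By [8, Proposition 11], the bound of [8, Theorem 1] in degree $n$ is at least $L^{-1/2}3^{n+o(n)}+2^{-n/2+o(n)}$. For large $L$ no choice of $n$ makes this smaller than $L^{-0.12}$. Here $c_1$ is analytic and strictly convex, so (B3) holds, and Theorem 13 gives the rate $L^{-1/2}$. There is no conflict with the logarithmic limit on the degree found by Glasserman–Yu [6]. That limit concerns the worst case error of coefficients computed with the exact Gram matrix.

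## 8 Hörmander type diffusions and piecewise polynomials

We do not know whether (H$_p$) holds with $p<2$ for all the diffusions considered in [8]. For piecewise polynomials we can bound the weights directly instead.

Let $Y_0,\dots,Y_J$ be smooth vector fields on $\mathbb R^N$, bounded together with all their derivatives. Let $X(t,x)$ solve
$$dX=Y_0(X)\,dt+\sum_{i=1}^JY_i(X)\circ dB^i,\qquad X(0,x)=x .$$
Consider the iterated brackets $[\dots[Y_{i_1},Y_{i_2}],\dots,Y_{i_k}]$, $k\ge1$, other than $Y_0$ itself. The weight of a bracket is its length, with the index $0$ counted twice. We assume the condition (UFG): for some $\ell_0$, every such bracket is a $C_b^\infty$-linear combination of those of weight at most $\ell_0$. Let $h=\det\sum YY^\top$, the sum running over the brackets of weight at most $\ell_0$. We assume $h(x_0)>0$.

We use the following facts from [8, Section 7, Propositions 12, 13, 16 and 17]. For each fixed $t>0$, $X(t,x_0)$ has a smooth density $\rho$, carried by $\{h>0\}$, and:

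- **(F1)** $\int\rho\,h^{-q}\,dx<\infty$ for every $q>1$.
- **(F2)** $\rho(x)\le Ce^{-|x|^2/C}$.
- **(F3)** For $F\in C_b^\infty$, each partial derivative of $x\mapsto\mathbb EF(X(t,x))$ is bounded on $\{h>0\}$ by $Ch(x)^{-C}\|F\|_\infty$. Here $C$ depends on the order of the derivative but not on $F$.
- **(F4)** $\rho^\delta$ is Lipschitz for every $\delta\in(0,1/N)$.

Let $X_m=X(t_m,x_0)$, where $0=t_0<\dots<t_M$. Divide $[-\log k,\log k)^N$ into $k^N$ cubes of side $\Delta=2k^{-1}\log k$. For $1\le m<M$, let $V_m$ consist of the functions that are polynomials of degree at most $n$ on each cube and vanish outside their union. This is the grid of [8, Section 8]. Cubes containing no sample point have no effect on $g_0$.

**Theorem 15** *In this setting, assume that the pay-offs are bounded and that (M$_\beta$) holds. Fix $n$ and $\alpha$ with*
$$\frac1{2(n+1)}<\alpha<\frac{\beta}{2N(1+\beta)},$$
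*and let $k=\lceil L^\alpha\rceil$. Then $L^{1/2}R_L\to0$ in probability, and $L^{1/2}(g_0-c_0)$ converges in law to $\mathcal N(0,\Sigma^2)$.*

The proof uses two propositions, both under the assumptions of the theorem.

**Proposition 16** *We have $a=O(L^{-1/2})$ and $b\to0$.*

*Proof.* Fix $\lambda\in(0,\alpha)$. Since $h$ is Lipschitz, for large $L$ every cube meeting $\{h<L^{-\lambda}\}$ lies in $\{h\le2L^{-\lambda}\}$. By (F1) these cubes have total $\nu_m$-measure $O(L^{-2})$. By (F2) the same holds for the complement of $[-\log k,\log k)^N$.

Let $F\in C_b^\infty$. We approximate $P_mF$ by zero on the sets just described. On every other cube we use its Taylor polynomial of degree $n$ at the centre. By (F3) the error there is at most $CL^{C\lambda}\Delta^{n+1}\|F\|_\infty$, with $C$ independent of $\lambda$. As $\alpha(n+1)>1/2$, a small $\lambda$ shows that $P_mF$ is within $CL^{-1/2}\|F\|_\infty$ of $V_m$ in $L^2(\nu_m)$. The function $v_{m+1}$ is a limit in $L^2(\nu_{m+1})$ of uniformly bounded functions in $C_b^\infty$. Hence $a_m=O(L^{-1/2})$.

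Step functions on the grid approximate each continuous function of compact support uniformly as $L\to\infty$. Such functions are dense in $L^2(\nu_m)$, so $b\to0$. ∎

**Proposition 17** *With probability tending to one,*
$$\max_\ell\sum_j|(H_m)_{\ell j}|\le C(\log L)^{1/2},\qquad m=1,\dots,M-1 .$$

*Proof.* Fix $m$, write $H=H_m$, and let $\rho$ be the density of $\nu_m$. Let $L_Q$ be the number of sample points in the cube $Q$. The matrix $H$ has one block for each occupied cube, and zero rows for points outside the grid. For a point in $Q$,
$$\sum_j|H_{\ell j}|\le\Big(L_Q\sum_jH_{\ell j}^2\Big)^{1/2}=(L_QH_{\ell\ell})^{1/2}.$$
So it suffices to prove $L_QH_{\ell\ell}\le C\log L$.

The cubes with $\sup_Q\rho\le L^{-2}$ have total measure at most $(2\log k)^NL^{-2}$. With probability tending to one, none of them is occupied.

Choose $0<\delta<\min(1/N,\alpha/2)$. By (F4), the oscillation of $\rho^\delta$ on a cube is $O(\Delta)=o(L^{-2\delta})$. So for large $L$ every other cube satisfies $\inf_Q\rho\ge\frac12\sup_Q\rho$; this step follows [8, Proposition 21]. On such a cube take a polynomial basis that is orthonormal for $\nu_m(\,\cdot\mid Q)$. By scaling and the equivalence of norms in finite dimension, its members are bounded on $Q$ by a constant depending only on $N$ and $n$.

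Condition on which points fall in which cubes. The points in $Q$ are then independent with law $\nu_m(\,\cdot\mid Q)$. Apply Hoeffding's inequality to each entry of their normalized Gram matrix. It shows that this matrix is at least $I/2$, except with probability $Ce^{-L_Q/C}$. When it is at least $I/2$, we have $L_QH_{\ell\ell}\le C$ for every point in $Q$.

At most $L$ cubes are occupied. So for a large constant $C_1$, with probability tending to one this bound holds in all cubes with $L_Q\ge C_1\log L$. In the remaining cubes, $L_QH_{\ell\ell}\le L_Q\le C_1\log L$. ∎

*Proof of Theorem 15.* The $\sigma_m$ are bounded and $d_m\le CL^{N\alpha}$. By Proposition 16, $\eta\to0$ and $\varepsilon=O(L^{-(1-N\alpha)/2})$. Proposition 9(1) gives $\mathbb E|A_1|+\mathbb E|A_2|=o(L^{-1/2})$.

Let $\Omega_L$ be the event in Proposition 17. On $\Omega_L$, all coordinates of all $W_m$ are at most $C(\log L)^{M/2}$ in absolute value. Proposition 8 with $q=1$ gives
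$$\mathbb E[\,|A_3|\,1_{\Omega_L}]\le C(\log L)^{M/2}L^{-(1-N\alpha)\gamma_1/2}.$$
The upper bound on $\alpha$ is equivalent to $(1-N\alpha)\gamma_1>1$, so the right side is $o(L^{-1/2})$. Since $\mathbb P(\Omega_L)\to1$, Proposition 6 shows that $L^{1/2}R_L\to0$ in probability. The central limit theorem for $\psi(X^{(\ell)})$ completes the proof. ∎
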